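\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Minimization can confound a trial: conformal prediction intervals for the individual treatment effect under covariate-adaptive randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction intervals for the individual treatment effect in trials that use stratified permuted blocks or minimization. For permuted blocks, a split-conformal interval with a modified split and rank has finite-sample coverage for any learning algorithm, number of strata and block lengths. Minimization, in contrast, can create confounding. For the range criterion of Pocock and Simon with seven suitably weighted binary factors and any biased coin, we construct a fixed population with full support in which five of these factors almost surely become imbalanced at a linear rate. The standard conformal interval can then undercover in the limit, and the difference in means can be inconsistent. For the variance criterion with ten factors, one unusual patient can trigger a similar drift, so the loss of coverage does not vanish uniformly over populations. For a deterministic range design with fifteen factors and a sufficiently high confidence level, every distribution-free interval is unbounded with non-vanishing probability in a suitable population. If the coin is not deterministic, subsampling restores finite-sample coverage.
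\end{abstract}

\section{Introduction}

A prediction interval for the \textit{individual treatment effect} should cover the difference between the outcomes that a new patient would have under treatment and under control. \citet{kivaranovic2020} obtained such intervals from a randomized trial by applying the conformal method \citep{vovk2005} in each arm and subtracting the two results. They assume that treatments are assigned independently, and they point out that this rules out stratification. Independent assignment is also assumed by \citet{lei2021}, who allow the assignment probability to depend on the stratum, and by \citet{bodik2025} and \citet{tao2026}.

Clinical trials are usually randomized differently. Stratified permuted blocks balance the arms within each stratum. Minimization \citep{taves1974,pocock1975} steers each patient to the arm that best balances several prognostic factors. Both designs destroy exchangeability within an arm. One expects this to be harmless, since their purpose is to make the arms more representative of the population. We show that this expectation is essentially right for permuted blocks and can be wrong for minimization.

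Existing conformal tools do not settle the matter. Calibration within strata, as considered for survey designs by \citet{wieczorek2023}, gives infinite intervals in small strata. The weighted construction of \citet{prinster2024} is valid for general dependent data, but involves sums over permutations and need not give finite intervals. We prove that, under permuted blocks, all strata can be pooled without weights and without an error term in the coverage guarantee.

Our main results concern minimization. Pocock and Simon proposed to measure imbalance by, among other criteria, the range or the variance of the arm sizes. For the variance criterion and a fixed population with full support, the marginal imbalances are bounded in probability and those within strata are of order $\sqrt n$ \citep{ma2015,hu2020}. Inference under minimization relies on the convergence of the allocation proportions within strata to their targets \citep{ye2022}. We show that this convergence can fail almost surely for the range criterion, and that it is not uniform over populations for the variance criterion. The closest phenomenon we know of is the drift of additional covariates under unequal allocation ratios \citep{liu2025}, where the design is itself asymmetric. Our designs treat the arms symmetrically, and under the range criterion the drift affects the very factors that are being balanced.

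Section \ref{sec_results} contains the setting and the main theorems. Section \ref{sec_arm} constructs the valid intervals for each arm. Section \ref{sec_examples} describes the populations in which minimization fails, and Section \ref{sec_discussion} discusses the limits of the results. All proofs are in the appendix.

\section{Prediction intervals under covariate-adaptive randomization} \label{sec_results}

\subsection{Notation and definitions}

A patient has covariates $X$ and potential outcomes $Y(1)$ and $Y(-1)$. The individual treatment effect is $\tau=Y(1)-Y(-1)$, and the regression function is $f(x,t)=\E(Y(t)\mid X=x)$. The trial enrolls i.i.d.\ copies $(X_i,Y_i(1),Y_i(-1))$ of this patient one after another. Patient $i$ receives $T_i\in\{-1,1\}$, which is generated from $X_i$, the earlier observations and random numbers that are independent of all patients. We observe $D_n=((X_i,Y_i,T_i))_{i\le n}$, where $Y_i=Y_i(T_i)$. The new patient $(X,Y(1),Y(-1))$ is independent of the trial.

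\begin{definition} \label{def_blocks}
In a stratified permuted block design, the stratum $Z$ is a function of $X$ with countably many values. Each stratum has an assignment list, and its $j$th patient receives the $j$th entry. A list is a sequence of blocks. In every block, a fraction $\pi_t\in(0,1)$ of the entries equals $t$. The entries are in uniformly random order, independently across blocks and strata.
\end{definition}

The block lengths may vary within and between strata. If they are drawn at random before the trial, we condition on them.

\begin{definition} \label{def_min}
Let $X$ consist of $d$ factors with finitely many levels and weights $w_1,\dots,w_d>0$. The imbalance at level $l$ of factor $j$ is
\[
\Lambda_{j,l}(n)=\sum_{i\le n}T_i\ind\{X_{ij}=l\}.
\]
Minimization with coin $p\in(1/2,1]$ gives patient $i$, with probability $p$, the treatment $t$ that minimizes
\[
\sum_{j=1}^d w_j\,|\Lambda_{j,X_{ij}}(i-1)+t|^\gamma .
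\]
If both treatments give the same value, a fair coin is used. The range criterion is the case $\gamma=1$, and the variance criterion is the case $\gamma=2$.
\end{definition}

Put $\psi(x)=\sign(x)$ for the range criterion, with $\sign(0)=0$, and $\psi(x)=x$ for the variance criterion. The preferred treatment is then $-\sign(V_i)$, where
\begin{equation} \label{eq_vote}
V_i=\sum_{j=1}^d w_j\,\psi\big(\Lambda_{j,X_{ij}}(i-1)\big).
\end{equation}
We call $V_i$ the vote. Minimization is symmetric: given the covariates, $(T_i)$ and $(-T_i)$ have the same distribution. In particular, every patient is treated with probability $1/2$.

Intervals $[l_t(x),u_t(x)]$ for $Y(t)$, $t\in\{-1,1\}$, are combined into
\begin{equation} \label{eq_gamma}
\Gamma_{D_n}(x)=[\,l_1(x)-u_{-1}(x),\ u_1(x)-l_{-1}(x)\,].
\end{equation}
To separate the effect of the design from estimation error, our negative results let the conformal method know $f$.

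\begin{definition} \label{def_standard}
Let $N_t$ be the size of arm $t$. Let $q_t$ be the $\lfloor \alpha(N_t+1)/2\rfloor$th largest of the residuals $|Y_i-f(X_i,t)|$ in that arm, with $q_t=\infty$ if this rank is $0$. The standard interval $\Gamma^{\mathrm{std}}_{D_n}$ is \eqref{eq_gamma} with $l_t=f(\cdot,t)-q_t$ and $u_t=f(\cdot,t)+q_t$.
\end{definition}

Under simple randomization, the standard interval covers $\tau$ with probability at least $1-\alpha$ \citep[Theorem 1]{kivaranovic2020}.

\subsection{Theoretical results}

We begin with the positive result.

\begin{theorem} \label{th_valid}
Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item The trial uses stratified permuted blocks, and $[l_t,u_t]$ is the interval of Section \ref{sec_blocks} at level $1-\alpha/2$.
\item The conditional assignment probabilities are known and at least $\pi>0$ for both arms, and $[l_t,u_t]$ is the interval of Section \ref{sec_thin} at level $1-\alpha/2$.
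\end{enumerate}
Then $\Prob(\tau\in\Gamma_{D_n}(X))\ge1-\alpha$ for every sample size, population and learning algorithm.
\end{theorem}

In (a), the number of strata may exceed the number of patients. Case (b) includes minimization with $p<1$, but the procedure discards part of the calibration data. The next results show that some correction is needed. For a function $h$ with values in $\{-1,1\}$, let
\[
\beta_n=\frac1n\sum_{i\le n}T_i\,h(X_i)
\]
measure the confounding of the treatment with $h(X)$. Under assignment by a fair coin, both $\beta_n$ and $\Lambda_{j,l}(n)/n$ are $O_P(n^{-1/2})$, uniformly over populations.

\begin{theorem} \label{th_range}
Consider minimization with the range criterion, seven binary factors, weights $(6,6,1,1,1,1,1)$ and any coin $p\in(1/2,1]$. There are a distribution of $X$ that gives positive probability to all $128$ combinations, a function $h$ with $\E h(X)=0$ and a constant $c>0$ such that the following holds.
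\begin{enumerate}[(a)]
\item Almost surely, $\liminf_{n}|\beta_n|\ge c$ and
\[
\liminf_{n\to\infty}\frac{|\Lambda_{j,l}(n)|}{n}\ge c\qquad\text{for $j=3,\dots,7$ and both levels $l$.}
\]
\item For every $\alpha\in(0,1/2)$ there are bounded outcomes for which
\begin{equation} \label{eq_under}
\limsup_{n\to\infty}\ \Prob\big(\tau\in\Gamma^{\mathrm{std}}_{D_n}(X)\big)<1-\alpha .
\end{equation}
\end{enumerate}
\end{theorem}

The population does not depend on $n$. In the long run, minimization balances five of its own factors worse than coin tossing would. The consequences reach beyond conformal prediction. If $Y(1)=Y(-1)=h(X)$, the treatment has no effect. But the arms have size $n/2+o_P(n)$ in this example, so the difference in their means is $2\beta_n+o_P(1)$, which stays away from $0$.

For the variance criterion, the results cited in the introduction exclude such behavior in a fixed population with full support. A distribution-free guarantee still fails, and by an amount that does not tend to $0$.

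\begin{theorem} \label{th_var}
Consider minimization with the variance criterion, ten equally weighted factors with three levels and any coin $p\in(1/2,1]$. There are distributions $P_n$ of $X$, a function $h$ with mean $0$ under each $P_n$ and a constant $c>0$ such that $\Prob(|\beta_n|\ge c)\ge c$ under $P_n$ for all large $n$. For every $\alpha\in(0,1/2)$ there is a fixed conditional distribution of bounded outcomes given $X$ for which \eqref{eq_under} holds along this sequence of populations.
\end{theorem}

The distribution $P_n$ differs from a fixed one only through one patient type of probability $1/(4n)$. A single such patient can bias the rest of the trial.

Finally, without a random coin there may be no useful correction at all.

\begin{theorem} \label{th_imp}
Consider minimization with the range criterion, fifteen binary factors, weights $(6,6,1,\dots,1)$ and $p=1$. There are a distribution of $X$ with full support and a covariate value $x_0$ such that, with positive probability, no patient with $X_i=x_0$ is ever treated. Moreover, there is an $\alpha_0>0$ with the following property for every $n$ and $\alpha<\alpha_0$. If an interval, of any form, covers $\tau$ with probability at least $1-\alpha$ for all conditional distributions of the outcomes given $X$, then under each of them it is unbounded with probability at least $\alpha_0-\alpha$.
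\end{theorem}

\section{Prediction-interval procedures for each arm} \label{sec_arm}

Fix $t$ and $0\le m<n$, and put $\nu=n-m$. From a training set, an arbitrary algorithm computes functions $\hat f$ and $\hat\sigma>0$. The nonconformity score of $(x,y)$ is $|y-\hat f(x,t)|/\hat\sigma(x,t)$. A threshold $\hat q$ gives the interval with endpoints
\[
l_t(x)=\hat f(x,t)-\hat q\,\hat\sigma(x,t),\qquad u_t(x)=\hat f(x,t)+\hat q\,\hat\sigma(x,t).
\]
We call the scores continuous if, given the training set, the score of $(X,Y(t))$ has no atoms.

\subsection{Stratified permuted blocks} \label{sec_blocks}

Splitting the data at patient $m$ would cut through blocks, and the training set would then predict later assignments. We therefore move the cut to a block boundary in each stratum. Let $m_s$ and $\nu_s$ be the numbers of patients of stratum $s$ among the first $m$ and the last $\nu$ patients. Let $b_s\ge0$ be the last block boundary of its list with $b_s\le m_s$. The patients in positions $1,\dots,b_s$ of the stratum are used for training, and those in positions $b_s+1,\dots,b_s+\nu_s$ for calibration. The calibration set has exactly $\nu$ patients, and less than one block per stratum is unused.

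We also compute the rank from the planned allocation instead of the observed arm size. Put
\[
k=\lfloor \alpha\,\pi_t(\nu+1)\rfloor ,
\]
and let $\hat q$ be the $k$th largest score among the calibration patients in arm $t$, pooled over strata. Set $\hat q=\infty$ if $k=0$, and $\hat q=0$ if there are fewer than $k$ such patients.

\begin{theorem} \label{th_blocks}
Under stratified permuted blocks,
\[
1-\alpha\ \le\ \Prob\big(Y(t)\in[l_t(X),u_t(X)]\big)\ \le\ 1-\alpha+\frac{4}{\sqrt{\pi_t\nu}},
\]
where the upper bound requires continuous scores.
\end{theorem}

Neither bound depends on the strata or the block lengths.

\subsection{Designs with a random coin} \label{sec_thin}

Suppose that the probability $p_i(t)$ of $T_i=t$, given $X_i$ and the history of the trial, is known and at least $\pi>0$. For minimization with $p<1$, take $\pi=1-p$. Train on the first $m$ patients. Retain each later patient in arm $t$ with probability $\pi/p_i(t)$. If $N$ patients are retained, let $\hat q$ be the $\lfloor\alpha(N+1)\rfloor$th largest of their scores, or $\infty$ if this rank is $0$. This is ordinary rejection sampling, and a similar device appears in conformal off-policy prediction \citep{zhang2023}.

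\begin{theorem} \label{th_thin}
For this procedure,
\[
1-\alpha\ \le\ \Prob\big(Y(t)\in[l_t(X),u_t(X)]\big)\ \le\ 1-\alpha+\frac{1}{\pi(\nu+1)},
\]
where the upper bound requires continuous scores.
\end{theorem}

\section{Populations in which minimization fails} \label{sec_examples}

Let $A$ and $B$ be independent and uniform on $\{0,1\}$. They define four cells $e$, which we number cyclically:
\[
\begin{array}{c|cccc}
e&1&2&3&4\\ \hline
(A,B)&(0,0)&(0,1)&(1,1)&(1,0)\\
h_e&1&-1&1&-1\\
v_e&-1&1&-1&-5
\end{array}
\]
The function $h$ in Theorems \ref{th_range} and \ref{th_var} equals $h_e$ on cell $e$. Put
\[
z_e(n)=h_e\sum_{i\le n}T_i\,\ind\{\text{patient $i$ is in cell $e$}\},
\]
so that $n\beta_n=\sum_e z_e(n)$. Each level of $A$ or $B$ is a union of two adjacent cells. The imbalances at the two levels that contain cell $e$ are
\begin{equation} \label{eq_margins}
h_e(z_e-z_{e-1})\quad\text{and}\quad h_e(z_e-z_{e+1}).
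\end{equation}
Balancing $A$ and $B$ thus keeps the four coordinates of $z$ together, but does not stop them from moving jointly.

\begin{example} \label{ex_range}
Let $r\ge5$ be odd and $\delta\in(0,1)$. The factors are $A$ and $B$, with weight $6$, and light factors $C_1,\dots,C_r\in\{-1,1\}$, with weight $1$. In cell $e$, with probability $1-\delta$, the vector $C$ is uniform among the vectors with $\sum_jC_j=v_e$. With probability $\delta$ the patient is unusual, and $C$ is uniform on $\{-1,1\}^r$.
\end{example}

Theorem \ref{th_range} uses $r=5$ and Theorem \ref{th_imp} uses $r=13$. The mechanism is easiest to see without the unusual patients. Suppose that every light factor has too many treated patients at level $1$ and too few at level $-1$. In cell $e$, the light factors then contribute $v_e$ to the vote, which matters only when $A$ and $B$ tie. They push $z_1,z_2,z_3$ upward by a majority of one, and $z_4$ downward by a majority of five. The size of a majority is irrelevant to the decision, and we prove that $z$ drifts upward. But the total imbalance of the light factors is
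\begin{equation} \label{eq_light}
\sum_{i\le n}T_i\sum_jC_{ij}=\sum_e v_eh_ez_e=5z_4-z_1-z_2-z_3,
\end{equation}
and here the size of the majority counts. The drift therefore increases the imbalance that causes it.

\begin{example} \label{ex_var}
The ten factors are normally $(A,A,A,A,A,B,B,B,B,B)$. With probability $1/n$, a patient in cell $4$ is unusual and has the factors $(1,1,1,0,2,0,0,0,1,2)$ instead.
\end{example}

This is the distribution $P_n$ of Theorem \ref{th_var}. An unusual patient leaves an offset in the votes that ordinary patients cannot remove. If that patient is treated, the offset breaks ties in the same pattern as in Example \ref{ex_range}.

\section{Discussion} \label{sec_discussion}

Under stratified permuted blocks, finite-sample prediction of individual treatment effects needs only small changes to the split-conformal method. Under minimization, symmetry between the arms and a random coin do not suffice to justify the standard interval, even asymptotically. The assignment process can select one of two opposite biases and keep it. The biases cancel in the mean of $\beta_n$, but not in the coverage probability.

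Our populations were constructed for this purpose, and the constants $c$ and $\alpha_0$ that the proofs give are small. We do not claim that the effect is large in a typical trial. The unequal weights in Theorem \ref{th_range} can be replaced by six copies of $A$ and of $B$, at the cost of full support. Whether the range criterion can fail with equal weights and full support remains open. We also do not know whether the unmodified conformal rank is exactly valid under permuted blocks, and we have not treated the full conformal method.

\begin{appendices}

\section{Proofs of the results}

\subsection{Proofs of Theorems \ref{th_valid}, \ref{th_blocks} and \ref{th_thin}}

Exchangeability is replaced by a monotone size-bias comparison, a device familiar from Poisson approximation \citep{barbour1992}.

\begin{lemma} \label{le_list}
Let $M(j)$ be the number of entries equal to $t$ among the first $j\ge1$ entries of a permuted block list, and let $M(0)=0$. For every non-increasing function $g$,
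\[
\E\big[M(j)\,g(M(j)-1)\big]\ \ge\ \pi_t\,j\,\E\, g(M(j-1)).
\]
\end{lemma}

\begin{proof}
The left side equals $\pi_t\sum_{i\le j}\E[g(M(j)-1)\mid\text{entry $i$ is $t$}]$. It suffices to show that, under each of these conditions, $M(j)-1$ is stochastically no larger than the unconditional $M(j-1)$.

If entry $i$ lies in an earlier block than entry $j$, the condition does not affect the distribution of $M(j)$, and $M(j)-1\le M(j-1)$ always. Otherwise, let $a$ of the first $j$ entries lie in this common block. Apart from the constant contribution of earlier blocks, $M(j-1)$ counts the $t$'s in $a-1$ draws without replacement from the block. The conditional variable $M(j)-1$ counts them in $a-1$ draws from the block with one marked $t$ removed. The second sample can be obtained from the first by replacing the marked $t$, if it was drawn, with a further draw. This cannot increase the count.
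\end{proof}

\begin{proof}[Proof of Theorem \ref{th_blocks}]
Condition on $(m_s)$ and the training set. The counts $(\nu_s)$ remain multinomial. Given these counts, the calibration patients are independent and follow the distributions of their strata. Their lists start with fresh blocks. We may therefore treat the calibration set as a new permuted block trial with $\nu$ patients and a fixed score function.

For such a trial with $j$ patients, let $N^j$ be the vector of stratum sizes and $M^j$ the vector of stratum sizes within arm $t$. Given $M^j$, the scores in arm $t$ are independent draws from their stratum distributions. Let $e_s$ be the unit vector of stratum $s$. The multinomial distribution satisfies
\[
\E[N_s^{j}\,G(N^{j}-e_s)]=j\,\Prob(Z=s)\,\E\, G(N^{j-1}).
\]
Apply Lemma \ref{le_list} to the list of stratum $s$, given $N^j$ and the other lists, and then use this identity. For $g$ non-increasing in coordinate $s$, we obtain
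\begin{equation} \label{eq_sizebias}
\E\big[M^{j}_s\,g(M^{j}-e_s)\big]\ \ge\ \pi_t\,j\,\Prob(Z=s)\,\E\, g(M^{j-1}).
\end{equation}

For a vector $a$ of counts, draw $a_{s'}$ scores from each stratum $s'$ and one further score from stratum $s$. Let $g_s(a)$ be the probability that fewer than $k$ of the former are at least as large as the latter. This function is non-increasing, and the probability of non-coverage is at most $\sum_s\Prob(Z=s)\,\E g_s(M^\nu)$.

In a trial with $\nu+1$ patients, call a patient in arm $t$ extreme if fewer than $k$ others in that arm have a score at least as large. At most $k$ patients are extreme. Taking expectations and using \eqref{eq_sizebias} gives
\[
k\ \ge\ \sum_s\E\big[M_s^{\nu+1}g_s(M^{\nu+1}-e_s)\big]\ \ge\ \pi_t(\nu+1)\sum_s\Prob(Z=s)\,\E g_s(M^\nu).
\]
Since $k\le\alpha\pi_t(\nu+1)$, the lower bound follows.

Now let the scores be continuous and put $\mu=\pi_t\nu$. We may assume $\mu\ge1$. Consider a threshold that a score exceeds with probability $q$ overall and $q_s$ in stratum $s$. The number $R_q$ of calibration scores in arm $t$ above it has mean $\mu q$. By \eqref{eq_sizebias} with $g(a)=-\sum_{s'}a_{s'}q_{s'}$,
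\[
\E[R_q(R_q-1)]=\sum_sq_s\,\E\Big[M_s^\nu\sum_{s'}(M^\nu-e_s)_{s'}\,q_{s'}\Big]\le(\mu q)^2 .
\]
Hence $\mathrm{Var}(R_q)\le\mu q$. For $\mu q<k$, Chebyshev's inequality gives $\Prob(R_q\ge k)\le\min\{1,k/(k-\mu q)^2\}$. The probability of non-coverage is therefore
\[
\int_0^1\Prob(R_q<k)\,dq\ \ge\ \min\Big\{1,\frac k\mu\Big\}-\frac{2\sqrt k}{\mu}\ \ge\ \alpha-\frac4{\sqrt\mu},
\]
where we used $\alpha\mu-1\le k\le\mu+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_thin}]
Given the history and $(X_i,Y_i(1),Y_i(-1))$, patient $i>m$ is assigned to $t$ and retained with probability exactly $\pi$. Given the training set, $N$ is thus binomial with parameters $\nu$ and $\pi$. Given also $N$, the retained scores and the new score are i.i.d. The usual rank argument gives coverage at least $1-\alpha$, and at most $1-\alpha+1/(N+1)$ for continuous scores. Finally, $\E[1/(N+1)]\le1/(\pi(\nu+1))$.
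\end{proof}

\begin{proof}[Proof of Theorem \ref{th_valid}]
If both potential outcomes lie in their intervals, then $\tau\in\Gamma_{D_n}(X)$. Apply the union bound and Theorem \ref{th_blocks} or \ref{th_thin}.
\end{proof}

\subsection{A process on four cells}

Put $\kappa=2p-1>0$. We realize minimization as follows. Independently of everything else, a step is \textit{steered} with probability $\kappa$. A steered step gives the preferred treatment, if there is one. All other assignments are made by a fair coin.

A \textit{four-cell process} is a process $z$ in $\mathbb Z^4$ of the following kind. At each step, a cell $e$ is drawn uniformly and $z_e$ changes by $\pm1$. With probability $1-\kappa$, the direction is given by a fair coin. With probability $\kappa$, the step is steered and its direction is the sign of
\[
F_e(z)=\psi(z_{e-1}-z_e)+\psi(z_{e+1}-z_e).
\]
If $F_e(z)=0$, the direction of a steered step is chosen by a tie rule, which may be random and depend on the past. The cell, the steering indicator and the coin are independent of each other and of the past. A state is \textit{flat} if its four coordinates are equal. Let $Q=\sum_e(z_e-\bar z)^2$, where a bar denotes the average over cells.

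\begin{lemma} \label{le_return}
For every tie rule, the conditional mean increment of $Q$ is at most $3/4$. From a flat state, the expected time to the next flat state is at most a constant $C_0$ that depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\phi_e\in[-1,1]$ be the conditional mean direction of a steered step in cell $e$. Let $H_j$ be the set of cells with the $j$ largest coordinates, and let $a_j$ be the gap between the $j$th and the $(j+1)$th largest. By summation by parts, the conditional mean increment of $Q$ is
\[
\frac34+\frac\kappa2\sum_e(z_e-\bar z)\phi_e=\frac34+\frac\kappa2\sum_{j=1}^3a_j\sum_{e\in H_j}(\phi_e-\bar\phi).
\]
A maximal coordinate with a smaller neighbor has $\phi_e=-1$, and a minimal coordinate with a larger neighbor has $\phi_e=1$. If $a_j>0$, then $H_j$ contains a cell of the first kind and its complement contains one of the second kind. The inner sum is then at most $-1/2$ for $j=1,3$ and at most $0$ for $j=2$. If $a_2>0$ and $a_1=0$, both cells of $H_2$ are of the first kind, and the inner sum for $j=2$ is at most $-1$. The mean increment is thus at most
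\begin{equation} \label{eq_drift}
\frac34-\frac\kappa4(a_1+a_3)-\frac\kappa2\,a_2\,\ind\{a_1=0\}.
\end{equation}

Let $\ell=\lceil8/\kappa\rceil$. If $a_1+a_3\ge\ell$, one step lowers $Q$ by at least $1$ in expectation. Suppose instead that $a_1+a_3<\ell$ and $a_2\ge\ell'$. With probability at least $(\kappa/4)^\ell$, the next $a_1$ steps are steered steps in the top cell. They reduce $a_1$ to $0$ and leave $a_2$ unchanged. By \eqref{eq_drift}, the mean increment over $\ell$ steps is then at most $3\ell/4-(\kappa/4)^\ell\kappa\ell'/2$. We fix $\ell'$ so large that this is at most $-\ell$.

Run these stages of $1$ or $\ell$ steps as long as $a_1+a_2+a_3\ge\ell+\ell'$. Along the stages, $Q$ plus the elapsed time is a non-negative supermartingale. The expected time to reach $a_1+a_2+a_3<\ell+\ell'$ is therefore at most the initial value of $Q$. From there, at most $3(\ell+\ell')$ steered steps lead to a flat state, each lowering a maximal coordinate with a smaller neighbor. This attempt succeeds with probability at least $(\kappa/4)^{3(\ell+\ell')}$. After a failure, $Q$ is still bounded by a constant, and we repeat the argument.
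\end{proof}

Let $z^*$ be the four-cell process started at $0$ that breaks ties upward in cells $1,2,3$ and downward in cell $4$. Part (b) of the next lemma uses the principle that order-preserving maps commuting with translations do not expand distances \citep{crandall1980}.

\begin{lemma} \label{le_speed}
For either choice of $\psi$, the following holds.
\begin{enumerate}[(a)]
\item There is a constant $J>0$ such that $z^*_e(n)/n\to J$ almost surely for all $e$.
\item Let $z$ start at $0$ and use the same cells, steering indicators, coins and rule as $z^*$, except at some steps where the coordinate of the drawn cell moves by $\pm1$ arbitrarily. If there are $k$ such steps up to time $n$, then $\max_e|z_e(n)-z^*_e(n)|\le2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $z\ge z'$ coordinatewise, with even differences. Update both with the same cell $e$, steering indicator and coin, and let the tie direction of $z$ be at least that of $z'$. Then the order and the parity are preserved. Indeed, if $z_e\ge z_e'+2$, the coordinates cannot cross. If $z_e=z_e'$, then $F_e(z)\ge F_e(z')$, so $z_e$ moves up whenever $z_e'$ does. Moreover, the update commutes with adding a constant to all coordinates. Ordinary steps therefore preserve $z^*-2k\le z\le z^*+2k$, and an exceptional step adds at most $2$ to the distance. This proves (b).

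By Lemma \ref{le_return}, the excursions of $z^*$ between flat states are i.i.d.\ up to translation and have finite mean length. By the law of large numbers, all coordinates have a common deterministic speed $J$.

Let $z'$ start at $0$ and use the same random input as $z^*$, with tie directions $(-,+,-,-)$. Then $z'$ has the distribution of $-(z_1^*,z_4^*,z_3^*,z_2^*)$, so its speed is $-J$. By the first paragraph, $G=\min_e(z_e^*-z_e')$ is even and non-decreasing in time.

Suppose that $z'$ is flat at height $y$, so that $z^*\ge y+G$. Suppose further that the next four steps are steered steps in the cells $1,3,2,4$, in this order. They move $z'$ to the flat state at height $y-1$. Under the rule of $z^*$, they move the flat state at height $y+G$ to the one at height $y+G+1$. By monotonicity, $G$ increases by at least $2$. Each excursion of $z'$ has this form with probability $(\kappa/4)^4$. Hence $2J\ge2(\kappa/4)^4/C_0>0$.
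\end{proof}

\subsection{From confounding to loss of coverage}

Let $\Delta_n=\sum_{i\le n}T_i=z_1-z_2+z_3-z_4$.

\begin{lemma} \label{le_cover}
Consider minimization in Example \ref{ex_range} or \ref{ex_var}. Suppose that $\Delta_n=o_P(n)$ and that, for some $c\in(0,1)$, $\Prob(|\beta_n|\ge c)\ge c$ for all large $n$. Then for every $\alpha\in(0,1/2)$ there is a fixed conditional distribution of bounded outcomes for which \eqref{eq_under} holds.
\end{lemma}

\begin{proof}
Let $W$ be symmetric and independent of $X$, with $\log|W|$ uniform on $[0,b]$. Put $Y(t)=W\,\ind\{h(X)=-t\}$. Then $f=0$, $|\tau|=|W|$ and $\Gamma^{\mathrm{std}}_{D_n}=[-q_1-q_{-1},q_1+q_{-1}]$. The number of patients in arm $t$ with a non-zero outcome is
\[
\frac14\sum_{i\le n}(1+tT_i)(1-t\,h(X_i))=\frac{n(1-\beta_n)}4+o_P(n).
\]
Let $\rho_n=\min\{1,\alpha/(1-\beta_n)\}\ge\alpha/2$, where $\alpha/0=\infty$. Fix $\eta\in(0,\alpha/2)$, and let $y_n$ be the number that $|W|$ exceeds with probability $\rho_n-\eta$.

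The $W_i$ are independent of the covariates and assignments. Given the latter, the number of residuals above $y_n$ in arm $t$ is binomial. Since $(1-\beta_n)(\rho_n-\eta)\le\alpha(1-\eta)$, this number is at most $(1-\eta)\alpha n/4+o_P(n)$. The rank in Definition \ref{def_standard} is $\alpha n/4+o_P(n)$. Hence $q_1,q_{-1}\le y_n$ with probability tending to $1$, and
\[
\Prob\big(\tau\notin\Gamma^{\mathrm{std}}_{D_n}(X)\big)\ \ge\ \Prob(|W|>2y_n)-o(1)\ \ge\ \E\rho_n-\eta-\frac{\log2}{b}-o(1).
\]
By symmetry of the design, $\beta_n$ and $-\beta_n$ have the same distribution. Averaging over the sign gives, for large $n$,
\[
\E\rho_n\ \ge\ \E\min\Big\{\frac12,\frac{\alpha}{1-\beta_n^2}\Big\}\ \ge\ \alpha+c\,\Big(\min\Big\{\frac12,\frac{\alpha}{1-c^2}\Big\}-\alpha\Big).
\]
The last term is a positive constant. Take $\eta$ small and $b$ large.
\end{proof}

\subsection{Proofs of Theorems \ref{th_range} and \ref{th_imp}}

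Consider Example \ref{ex_range} with the range criterion and $\delta=J/(14r)$, where $J$ is from Lemma \ref{le_speed}. Write $\Lambda_j^\pm$ for the imbalances at the two levels of $C_j$, and put $L_j=\Lambda_j^+-\Lambda_j^-$. Then $\Lambda_j^\pm=(\Delta\pm L_j)/2$. When $z$ is flat, $A$ and $B$ are exactly balanced and $\Delta=0$; we then write $\lambda_j=\Lambda_j^+=-\Lambda_j^-$.

We call the trial \textit{locked} while $\Lambda_j^+>0>\Lambda_j^-$ for all $j$. Let $E_+$ be the event that
\[
\liminf_n\beta_n\ge3J\quad\text{and}\quad\liminf_n\frac{\min\{\Lambda_j^+(n),-\Lambda_j^-(n)\}}n\ge\frac J{2r}\ \text{ for all } j .
\]
Let $E_-$ be the same event with all assignments reversed.

\begin{lemma} \label{le_lock}
For every $K_0\ge0$ there is a $c_0>0$ with the following property. From any flat state with $\min_j\lambda_j\ge-K_0$, the event $E_+$ has probability at least $c_0$.
\end{lemma}

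\begin{proof}
\textit{Step 1: a large lead persists.} Start from a flat state with $\min_j\lambda_j\ge K$. Define an auxiliary trial in which the contribution of the light factors to the vote is always $\sum_jC_{ij}$. It agrees with the real trial as long as it is locked. In this step, time and all counts are measured from the starting state. Their distribution in the auxiliary trial does not depend on that state.

For an ordinary patient in cell $e$, \eqref{eq_vote} and \eqref{eq_margins} show that a steered step moves $z_e$ in the direction of
\[
-h_eV_i=6F_e(z)-h_ev_e,\qquad(-h_ev_e)_{e=1,\dots,4}=(1,1,1,-5).
\]
This is the rule of $z^*$. Unusual patients have frequency $\delta$, so Lemma \ref{le_speed} gives $\limsup_n|z_e(n)/n-J|\le2\delta$ almost surely. In particular,
\[
\liminf_n\beta_n\ge4J-8\delta\ge3J\quad\text{and}\quad\limsup_n|\Delta_n|/n\le8\delta .
\]
In the auxiliary trial, $T_i$ depends on $X_i$ only through the cell and $\sum_jC_{ij}$. Given these, the light factors are exchangeable. Thus $L_j-r^{-1}\sum_lL_l$ is a martingale with bounded increments, and is $o(n)$ almost surely. Each unusual patient causes an error of at most $2r$ in \eqref{eq_light}. Consequently,
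\[
\liminf_n\frac{L_j(n)-|\Delta_n|}{n}\ \ge\ \frac{2J-16\delta-2r\delta}{r}-8\delta\ \ge\ \frac Jr .
\]
The changes in $\Lambda_j^+$ and $-\Lambda_j^-$ are at least $(L_j-|\Delta|)/2$, so their infimum over time is almost surely finite. Fix $K$ so large that, with probability at least $1/2$, all of them stay above $-K$. On this event the real trial is locked forever, and $E_+$ occurs.

\textit{Step 2: a large lead can be reached.} In a flat state, let $a$ be an index with the smallest $\lambda_a$. Choose levels $c_j\in\{-1,1\}$ for $j\ne a$, with $c_j=-1$ whenever $\lambda_j=0$, and put $\sigma=\sum_{j\ne a}c_j\sign(\lambda_j)$. If $\lambda_a\le0$, we can arrange $\sigma\in\{0,-1\}$. If $\lambda_a>0$, then all $\lambda_j$ are positive, and we can arrange $\sigma=-2$ because $r-1$ is even.

Let four patients arrive in the cells $1,2,3,4$, all with $C_j=c_j$ for $j\neq a$. Let $C_a=1$ for the first and $C_a=-1$ for the others. Along the assignments $1,-1,1,-1$, their votes satisfy
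\[
V_1=\sigma+\sign(\lambda_a)\le0,\quad V_2\ge6+\sigma-1,\quad V_3\le-6+\sigma+1,\quad V_4\ge12+\sigma-1 .
\]
Each of these assignments therefore has conditional probability at least $1/2$. Afterwards the state is flat, $\lambda_a$ has increased by $1$, and the other $\lambda_j$ are unchanged. Every covariate value has probability at least $\delta2^{-r-2}$, so such a round has probability at least $(\delta2^{-r-3})^4$. At most $r\lceil K+K_0\rceil$ rounds lead to the situation of Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_range}]
Let $r=5$. The light factors contribute at most $5<6$ in absolute value to any vote. Hence $z$ is a four-cell process for some tie rule, and Lemma \ref{le_return} applies.

We show that the light factors cannot disagree strongly forever. Let $S=\sum_{j<l}(L_j-L_l)^2$. One patient changes $S$ by at most
\[
40+2\sum_{j<l}(L_j-L_l)\,T_i\,(C_{ij}-C_{il}).
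\]
If $L_j\ge L_l$, then $\Lambda_j^+\ge\Lambda_l^+$ and $\Lambda_l^-\ge\Lambda_j^-$. A patient with $(C_j,C_l)=(1,-1)$ thus has at least as large a vote as the patient with these two levels swapped. The two patients are equally likely, and the conditional mean of $T_i$ is $-\kappa\sign(V_i)$. So every term in the sum has non-positive conditional mean.

Call a flat state \textit{split} if $\lambda_j>K_0$ and $\lambda_l<-K_0$ for some $j$ and $l$. In such a state, choose levels of the other three light factors that contribute $0$ or $-1$ to the vote. The vote is then positive for $(C_j,C_l)=(1,-1)$ and negative after the swap. Both vectors $C$ have probability at least $\delta/32$, so the conditional mean of $T_i(C_{ij}-C_{il})$ is at most $-\kappa\delta/8$. Since $L_j-L_l>4K_0$, the mean increment of $S$ is at most $40-\kappa\delta K_0$.

By Lemma \ref{le_return}, optional stopping and Fatou's lemma, the mean change of $S$ from a split state to the next flat state is at most $40C_0-\kappa\delta K_0$. Fix $K_0$ so that this is at most $-1$. As $S\ge0$, a flat state that is not split is almost surely reached from every flat state. Such states therefore occur infinitely often.

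In each of them, $\min_j\lambda_j\ge-K_0$ or $\max_j\lambda_j\le K_0$. By Lemma \ref{le_lock} and symmetry, the conditional probability of $E_+\cup E_-$ given the past is at least $c_0$ infinitely often. L\'evy's zero--one law gives $\Prob(E_+\cup E_-)=1$. This proves (a) with $c=J/10$.

Finally, $\Delta_n^2\le4Q(n)$ and $\E Q(n)\le3n/4$, so $\Delta_n=o_P(n)$. Also $\Prob(|\beta_n|\ge c)\to1$, because $c<3J$. Lemma \ref{le_cover} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_imp}]
Let $r=13$, and let $x_0$ be a covariate value with all light factors equal to $1$. Follow the proof of Lemma \ref{le_lock} from the start of the trial. In Step 2 all $\lambda_j$ stay non-negative and $\sigma\le0$, so some $c_j$ equals $-1$ in each round. No patient in these rounds has covariates $x_0$. Once the trial is locked, a patient with covariates $x_0$ has a vote of at least $13-12>0$ and receives control, since $p=1$. The event $E$ that no such patient is ever treated therefore has positive probability. Put $\alpha_0=\Prob(E)\,\Prob(X=x_0)$.

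Fix any outcome distribution and a valid interval $\Gamma_{D_n}$. Add $s\in\mathbb N$ to $Y(1)$ on $\{X=x_0\}$. On $E$, this does not change the data. Validity for the shifted outcomes implies, under the original distribution,
\[
\Prob\big(E,\ X=x_0,\ \tau+s\notin\Gamma_{D_n}(X)\big)\le\alpha .
\]
Hence $\Prob(\tau+s\in\Gamma_{D_n}(X))\ge\alpha_0-\alpha$ for every $s$. With at least this probability, the interval contains $\tau+s$ for infinitely many $s$ and is unbounded.
\end{proof}

\subsection{Proof of Theorem \ref{th_var}}

\begin{proof}
Consider Example \ref{ex_var}. Take $J$ from Lemma \ref{le_speed} for $\psi(x)=x$, and put $\epsilon=J/4$. Let $E_n$ be the event that exactly one of the $n$ patients is unusual, that this patient is among the first $\lfloor\epsilon n\rfloor$, and that this patient is treated. By symmetry of the design,
\[
\Prob(E_n)=\frac12\cdot\frac{\lfloor\epsilon n\rfloor}{4n}\Big(1-\frac1{4n}\Big)^{n-1}\ \longrightarrow\ \frac{\epsilon}{8}\exp(-1/4)>0 .
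\]

Under the variance criterion with unit weights, the vote is the sum of the earlier assignments, each multiplied by the number of factors on which that patient agrees with the new one. The unusual patient agrees with ordinary patients of the four cells on $(4,2,4,6)$ factors. For an ordinary patient of cell $4$, these numbers are $(5,0,5,10)$. The difference is $(-1,2,-1,-4)$. On $E_n$, a steered step in cell $e$ after time $\lfloor\epsilon n\rfloor$ therefore moves $z_e$ in the direction of
\[
-h_eV_i=5F_e(z)+\theta_e,\qquad\theta=(1,2,1,-4).
\]
Since $F_e$ is an integer, this is the rule of $z^*$. Treat the first $\lfloor\epsilon n\rfloor$ steps as exceptional in Lemma \ref{le_speed}. On $E_n$, we get
\[
\beta_n\ \ge\ \frac1n\sum_ez_e^*(n)-8\epsilon\ =\ 2J+o_P(1).
\]
This proves the first claim.

A patient changes $\sum_{j,l}\Lambda_{j,l}^2$ by $2T_iV_i+10$, and $\E[T_iV_i]\le0$. The expectation of this sum after $n$ patients is thus at most $10n$. Hence $\Delta_n=\sum_l\Lambda_{1,l}(n)=o_P(n)$, and Lemma \ref{le_cover} gives the second claim.
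\end{proof}

\end{appendices}

\end{document}
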